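\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools}
\usepackage[left=2.5cm,right=2.5cm,top=3cm]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\Prob}{\mathcal P}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\wt}{\widetilde}
\newcommand{\T}{\mathcal T}
\newcommand{\D}{\mathcal D}
\newcommand{\Ks}{\mathcal K_\star}
\newcommand{\tKs}{\widetilde{\mathcal K}_\star}
\newcommand{\dd}{\,\mathrm d}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Sharp Perturbation Bounds for Invariant Credal Sets}
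\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Invariant credal sets; imprecise Markov semigroups; Nisio semigroups;
Wasserstein contraction; perturbation bounds}
\subjclass[2020]{Primary 47D07, 60J35; Secondary 47H20, 58J65}

\begin{document}

\begin{abstract}
Let $E$ be a compact metric space carrying a family of Markov semigroups that
contract the Wasserstein distance $W_1$ at a common rate. Switching among them
produces a unique invariant credal set. Caprio, Chen, Chau and Muandet proved
that this set moves by $O(c)$ when the time $t$ kernels are perturbed by at most
$ct$. We study how far the factor $t$ can be relaxed. On a Cantor space it cannot
be relaxed at all. On a closed Riemannian manifold of dimension at least two it
can be removed. There, for Brownian reference models with uncertain drift and for
arbitrary contractive perturbations, a kernel error $ct^\alpha$ with
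$0\le\alpha\le1$ causes a worst case displacement of exact order
$c^{1/(3-2\alpha)}$. In particular, a uniform error $\delta$ costs
$\delta^{1/3}$. The upper bound comes from a rigidity theorem: in dimension at
least two, $W_1$ contraction turns closeness of kernels into uniform closeness of
generators. On the circle, and on every torus with the $\ell^1$ metric, stability
fails completely. For a generic pair of contractive semigroups on these spaces,
the invariant credal set contains all probability measures.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

An imprecise Markov semigroup (IMSG) is a family $\mathbf Q$ of Markov semigroups
on one state space $E$, each member being a candidate description of the dynamics
\cite{imsg}. Its Nisio semigroup computes upper expectations when the model in
force may change with time and with the current state. Suppose that $E$ is compact
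and that every member contracts $W_1$ at rate $\lambda>0$. Caprio, Chen, Chau and
Muandet \cite{cccm} showed that the long run behavior is then described by a
single closed convex set $\Ks$ of probability measures, the \emph{invariant credal
set}.

They also proved a perturbation bound. If the time $t$ kernels of two such
families are within $ct$ of each other for all small $t$, then the invariant
credal sets are within $c/\lambda$ in Hausdorff-Wasserstein distance. Sharper
sensitivity results for $\Ks$ are among the open directions they list.

The factor $t$ makes this hypothesis infinitesimal. It fails when a diffusion
coefficient is changed, or when a diffusion is replaced by a jump process, because
the kernel error is then of order $\sqrt t$ near $t=0$. For a single semigroup the
factor is unnecessary: an error $\delta$ at time one moves the stationary law by
at most $\delta/(1-e^{-\lambda})$. An IMSG, however, may switch arbitrarily fast,
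and so may incur a small error arbitrarily often. We ask whether $\Ks$ is still
stable when the kernels are merely uniformly close, and at what rate. The answer
depends on the geometry of $E$.

\textbf{Main Contributions.}
We prove the following.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item On general compact spaces, the bound of \cite{cccm} is optimal in both its
hypothesis and its constant. On a Cantor space it is attained with equality by
perturbations whose kernels converge uniformly to those of a fixed model. This is
shown in Section~\ref{sec:linear}.

\item On a closed Riemannian manifold of dimension at least two, consider any
Markov semigroup that does not expand $W_1$ and whose kernels are within $\delta$
of those of a smooth diffusion. Its difference quotients at time zero are within
$C\delta^{1/3}$ of the generator of the diffusion, as operators from $C^{2,1/2}$
to $C^0$. This is the content of Section~\ref{sec:rigidity}.

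\item On the same manifolds, let $\mathbf Q$ be a positively curved family of
Brownian motions with drift, possibly with restarts. Allow all contractive
perturbations whose kernel error at time $t$ is at most $\omega(t)$. The worst
displacement of $\Ks$ is bounded above and below by constant multiples of the
solution $\ell$ of
\[
 \omega(\ell^2)=\ell^3 .
\]
For $\omega(t)=ct^\alpha$ this is $c^{1/(3-2\alpha)}$. The linear bound of
\cite{cccm} is the endpoint $\alpha=1$, and the other endpoint is a cube root law.
These results are proved in Section~\ref{sec:sharp}.

\item Neither the dimension nor the Riemannian structure can be dispensed with. On
the circle, and on $\ell^1$ tori of every dimension, a Baire generic pair of
contractive semigroups has $\Ks=\Prob(E)$. This is proved in
Section~\ref{sec:generic}.
\end{enumerate}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:conclusion}
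records what is left open.

\section{Related Work}\label{sec:related}

Earlier stability results for imprecise or controlled dynamics work with a fixed
time step or compare the models at the infinitesimal level. We review both kinds,
and then the sources of the techniques used below.

\textbf{Perturbation in Discrete Time.}
Bounds that are linear in the one step error are known for Wasserstein contractive
Markov chains \cite{rudolf} and for imprecise Markov chains \cite{skulj}.
Continuity of Markov decision problems in the kernel is studied in
\cite{kara,zhou}. Such estimates accumulate one error per step, so they
degenerate as the step tends to zero unless the error is proportional to it. The
same proportional scaling underlies Wasserstein perturbations of transition
semigroups \cite{fuhrmann}.

\textbf{Stability of Nonlinear Semigroups.}
Envelopes of linear semigroups go back to Nisio \cite{nisio}; see also
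\cite{nendel}. The closest result to ours is \cite[Corollary~22.1]{cccm}, recalled
in Proposition~\ref{prop:known}(d). Other continuous time results assume that
coefficients are close \cite{jakobsen,pradhan}, that a scheme is consistent
\cite{barles}, or that generators converge \cite{blessing}. Our hypothesis
concerns only the kernels of the individual linear models, and consistency has to
be derived from it. We know of no earlier modulus of continuity for a Nisio
semigroup under this hypothesis. Once consistency is available, we use the
standard comparison of a monotone scheme with a classical solution.

\textbf{Wasserstein Curvature.}
Contraction in $W_1$ is a lower bound on coarse Ricci curvature
\cite{ollivier,veysseire}. M\"unch and Wojciechowski \cite{munch} express this
curvature on graphs by applying the generator to $1$-Lipschitz functions $f$ with
$f(x)-f(y)=d(x,y)$. Inequality \eqref{eq:ray} below is the same test. Using a one
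sided inequality to strengthen weak convergence is the idea behind Minty's method
for monotone operators \cite{minty}. Section~\ref{sec:rigidity} makes this
quantitative for operators of second order.

\textbf{Mechanisms of Instability.}
Weak closeness of laws ignores the information available to a controller. This
motivates adapted Wasserstein distances \cite{backhoff}, and it drives our Cantor
example. The oscillating drifts of Section~\ref{sec:sharp} come from
homogenization \cite{blp}. Section~\ref{sec:generic} uses the fact that
multilinear interpolation does not increase $\ell^1$ Lipschitz constants, a tool
from the theory of Lipschitz-free spaces \cite{lancien}.

\section{Kernel Discrepancies and Optimality of the Linear Gauge}\label{sec:linear}

This section defines the modulus of stability and shows that, without geometric
assumptions, the known bound on it is the best possible.

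Let $(E,d)$ be compact metric. We write $\|\cdot\|$ for the supremum norm and
$\mu f$ for $\int f\dd\mu$. A Markov semigroup $\mathbf P=(P_t)_{t\ge0}$, with
kernels $p_t$ and $P_0=\Id$, is \emph{$\lambda$-contractive} if
\[
 \Lip(P_tf)\le e^{-\lambda t}\Lip(f)\qquad(t\ge0,\ f\text{ Lipschitz}).
\]
By duality, this is contraction of $W_1$ at rate $\lambda$. An IMSG
$\mathbf Q=\{\mathbf P^\theta:\theta\in\Theta\}$ is \emph{admissible} if $\Theta$
is standard Borel, the kernels are jointly Borel in $(t,x,\theta)$, and all members
are $\lambda$-contractive for one $\lambda>0$. These are the standing assumptions
of \cite[Section~7]{cccm}. Set
\[
 U_tf=\sup_\theta P^\theta_tf,\qquad
 \T_tf=\sup\{U_{h_n}\cdots U_{h_1}f:\ n\ge1,\ h_i\ge0,\ h_1+\dots+h_n=t\}.
\]
Each $U_t$ is monotone, is nonexpansive for $\|\cdot\|$, and does not increase
Lipschitz constants. Since $U_{s+t}\le U_sU_t$, the supremum defining the Nisio
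semigroup $\T_t$ may be restricted to partitions of arbitrarily small mesh.
Objects attached to a second admissible family $\wt{\mathbf Q}$ carry a tilde, and
$d_{H,1}$ is the Hausdorff metric induced by $W_1$.

\begin{proposition}[{Known Facts; \cite[Section~7]{cccm}}]\label{prop:known}
An admissible IMSG has a unique invariant credal set $\Ks$. Put
$R(f)=\max_{\mu\in\Ks}\mu f$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For $f\in C(E)$, we have $R(\T_tf)=R(f)$, and $\T_tf\to R(f)$ uniformly as
$t\to\infty$.
\item $d_{H,1}(\Ks,\tKs)=\sup_{\Lip(f)\le1}|R(f)-\wt R(f)|$.
\item $d_{H,1}(\Ks,\tKs)\le(1-e^{-\lambda})^{-1}
\sup_{\Lip(f)\le1}\|\T_1f-\wt\T_1f\|$.
\item If $\|U_tf-\wt U_tf\|\le ct\Lip(f)$ for all small $t$ and all Lipschitz $f$,
then $d_{H,1}(\Ks,\tKs)\le c/\max\{\lambda,\wt\lambda\}$.
\end{enumerate}
\end{proposition}

The \emph{kernel discrepancy} of two semigroups is
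\[
 D_t(\mathbf P,\wt{\mathbf P})
 \coloneqq\sup_{x\in E}W_1\bigl(p_t(x,\cdot),\wt p_t(x,\cdot)\bigr)
 =\sup_{\Lip(f)\le1}\|P_tf-\wt P_tf\|.
\]
If $\mathbf P$ is $\lambda$-contractive with $\lambda>0$, telescoping over unit
time intervals gives
\begin{equation}\label{eq:alltimes}
 \sup_{t\ge0}D_t\le(1-e^{-\lambda})^{-1}\sup_{t\le1}D_t .
\end{equation}
It therefore suffices to prescribe the discrepancy for $t\le1$.

\begin{definition}[Gauge and Modulus of Stability]
A \emph{gauge} is a nondecreasing function $\omega:(0,1]\to(0,1]$ such that
$\omega(t)/t$ is nonincreasing. Two IMSGs are \emph{$\omega$-close} if every
member of either family can be matched with a member of the other so that
$D_t\le\omega(t)$ for all $t\in(0,1]$. The \emph{modulus of stability} of an
admissible $\mathbf Q$ is
\[
 \Omega_{\mathbf Q}(\omega)\coloneqq
 \sup\bigl\{d_{H,1}(\Ks,\tKs):\wt{\mathbf Q}\text{ is admissible and
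 $\omega$-close to }\mathbf Q\bigr\}.
\]
\end{definition}

Write $\omega'(0)=\lim_{t\downarrow0}\omega(t)/t\in(0,\infty]$.
Proposition~\ref{prop:known}(d) gives
\begin{equation}\label{eq:known}
 \Omega_{\mathbf Q}(\omega)\le\omega'(0)/\lambda ,
\end{equation}
which carries no information for $\omega(t)=ct^\alpha$ with $\alpha<1$. In general
nothing more is true.

\begin{proposition}[The Linear Gauge is Optimal]\label{prop:cantor}
There is a $1$-contractive semigroup $\mathbf P$ on a Cantor space with the
following property. For every $c\in(0,1/2]$ and $n\ge1$, there are $1$-contractive
semigroups $\wt{\mathbf P}^0,\wt{\mathbf P}^1$ such that
\[
 D_t(\mathbf P,\wt{\mathbf P}^j)\le\min\{ct,2^{1-n}\}\qquad(t\ge0,\ j=0,1),
\]
while the invariant credal sets of $\{\mathbf P\}$ and
$\{\wt{\mathbf P}^0,\wt{\mathbf P}^1\}$ are at distance exactly $c$. Consequently,
$\Omega_{\{\mathbf P\}}(\omega)\ge\min\{\omega'(0),1/2\}$ for every gauge.
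\end{proposition}

\begin{proof}
Let $E$ consist of the binary sequences $(x_k)_{k\ge0}$, with
$d(x,y)=\sum_k2^{-k}|x_k-y_k|$. Under $\mathbf P$, the coordinates are
independently replaced by fair bits, at rate $1$ for $k=0$ and at rate $2^k+1$ for
$k\ge1$. Under $\wt{\mathbf P}^j$ the only change is this: when coordinate $0$ is
replaced, with probability $2c$ its new value is $x_n+j\bmod2$ rather than a fair
bit.

Run two copies of $\wt{\mathbf P}^j$ with the same clocks and random choices, and
let $e_k(t)$ be the probability that they disagree in coordinate $k$. Then
$e_k'=-(2^k+1)e_k$ for $k\ge1$, and $e_0'=-e_0+2ce_n$. Hence
$(e_0+2^{-n}e_n)'\le-(e_0+2^{-n}e_n)$, and $\wt{\mathbf P}^j$ is $1$-contractive.
The case $c=0$ covers $\mathbf P$.

For $f(x)=x_0$, solving the linear equation for the mean gives
\begin{equation}\label{eq:mean}
 \wt P^j_tf(x)=e^{-t}x_0+\tfrac12(1-e^{-t})-(-1)^{x_n+j}\,cI(t),
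 \qquad I(t)=2^{-n}e^{-t}(1-e^{-2^nt}).
\end{equation}
Running $\mathbf P$ and $\wt{\mathbf P}^j$ with the same clocks and bits shows
that $D_t\le c(1-e^{-t})\le ct$. Alternatively, keep all coordinates other than
$0$ and $n$ equal, and couple the pairs $(x_0,x_n)$ at time $t$ so that the first
entries agree as often as possible. By \eqref{eq:mean}, this gives
$D_t\le cI(t)+2^{-n}\le2^{1-n}$.

By \eqref{eq:mean} again, $\wt U_hf=e^{-h}f+\frac12(1-e^{-h})+cI(h)$. Since
$\wt R(f)=\wt R(\wt\T_hf)\ge\wt R(\wt U_hf)$, we get
\[
 \wt R(f)\ge\frac12+\frac{cI(h)}{1-e^{-h}}\longrightarrow\frac12+c
 \qquad(h\downarrow0).
\]
As $R(f)=1/2$ and $\Lip(f)=1$, the two credal sets are at distance at least $c$.
Proposition~\ref{prop:known}(d) gives equality. Finally, if $c<\omega'(0)$, then
$\min\{ct,2^{1-n}\}\le\omega(t)$ on $(0,1]$ for all large $n$.
\end{proof}

Each perturbed model averages the fast coordinate $x_n$ away. The Nisio semigroup
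reads that coordinate and selects the favorable model. The next section shows that
Riemannian geometry in dimension at least two limits this effect.

\section{Rigidity of Contractive Semigroups on Manifolds}\label{sec:rigidity}

In this section and the next, $E$ is a smooth closed connected Riemannian manifold
of dimension $m\ge2$, and $d$ is its geodesic distance. For $a\ge0$, we write
$\|\cdot\|_a$ for the norm of $C^a(E)$, so that $C^{5/2}=C^{2,1/2}$.

\begin{definition}[Regular Semigroup]
A Markov semigroup $\mathbf P$ is \emph{$B$-regular} if there is a linear map
$L:C^2(E)\to C(E)$ with
$\|L\varphi\|\le B(\|\nabla\varphi\|+\|\nabla^2\varphi\|)$ such that, for
$\varphi\in C^3(E)$,
\[
 \Lip(L\varphi)\le B\sum_{k=1}^3\|\nabla^k\varphi\|,
 \qquad
 P_t\varphi-\varphi=\int_0^tP_sL\varphi\dd s .
\]
\end{definition}

Every diffusion with smooth coefficients is regular, whether or not it is
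elliptic. In this section $C$ denotes constants that depend only on $E$ and $B$.
For $0<\rho\le1$ and $\varphi\in C^3(E)$, put
\[
 [\varphi]_\rho\coloneqq\max_{1\le k\le3}\rho^{k-1}\|\nabla^k\varphi\|.
\]
Regularity implies
\begin{equation}\label{eq:Lscale}
 \|L\varphi\|\le C\rho^{-1}[\varphi]_\rho,\qquad
 \Lip(L\varphi)\le C\rho^{-2}[\varphi]_\rho .
\end{equation}
Embed $E$ smoothly in a Euclidean space, and let $\Phi_x$ be a large fixed multiple
of the squared Euclidean distance from $x$. Then $\Phi_x(x)=0$,
$\Phi_x\ge d(x,\cdot)^2$ and $\|\Phi_x\|_3\le C$. Hence
\begin{equation}\label{eq:move}
 \int d(x,y)\,p_t(x,\mathrm dy)\le\bigl(P_t\Phi_x(x)\bigr)^{1/2}\le C\sqrt t .
\end{equation}

Our test functions are truncated distance functions. Fix a smooth
$\chi:[0,\infty)\to\mathbb R$ such that $0\le\chi'\le1$, $\chi'=1$ on $[1,3]$, and
$\chi'$ has compact support in $(0,4)$. For a unit vector $v\in T_xE$, define
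\[
 F_{x,\rho,v}(y)\coloneqq\rho\,\chi\bigl(\rho^{-1}d(\exp_x(-2\rho v),y)\bigr).
\]
We write $F_v$ when $x$ and $\rho$ are understood.

\begin{lemma}[Distance Functions Span the Second Order Jets]\label{lem:jets}
There is $\rho_0\in(0,1]$, with $20\rho_0$ below the injectivity radius, such that
the following hold for all $x\in E$, $\rho\le\rho_0$ and unit $v,v'\in T_xE$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $F_v$ is smooth, $|\nabla F_v|\le1$, $\nabla F_v(x)=v$, and $\nabla F_v=0$
outside $B(x,6\rho)$. Moreover, $F_v(\exp_x(tv))=F_v(x)+t$ for $|t|\le\rho$.
\item $[F_v]_\rho\le C$ and $[F_v-F_{v'}]_\rho\le C|v-v'|$.
\item If $[\varphi]_\rho\le1$, there are finitely many unit vectors $v_i$ and reals
$c_i$, with $\sum_i|c_i|\le C$, such that $\varphi-\sum_ic_iF_{v_i}$ has zero
gradient and zero Hessian at $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the definition. For the rest, use the coordinates
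$\xi\mapsto\exp_x(\rho\xi)$, $|\xi|\le10$, given by an orthonormal frame at $x$. As
$\rho\to0$, the metric divided by $\rho^2$ converges smoothly to the Euclidean one.
Since $d^2$ is smooth near the diagonal, Taylor's formula shows that
$\rho^{-2}d(\exp_x\rho\xi,\exp_x\rho\xi')^2$ extends smoothly to $\rho=0$, with
value $|\xi-\xi'|^2$. Hence $\rho^{-1}F_v(\exp_x\rho\xi)$ is smooth in
$(\rho,v,\xi)$ and in the frame, up to $\rho=0$, where it equals
$\chi(|\xi+2v|)$. Compactness of the frame bundle gives (b).

At $\xi=0$, the gradient and Hessian of $\chi(|\xi+2v|)$ form the pair
$\bigl(v,\tfrac12(I-v\otimes v)\bigr)$. Using $v$ and $-v$, the span of these pairs
contains $(v,0)$ and $(0,I-v\otimes v)$. Summing the latter over an orthonormal
basis gives $(0,(m-1)I)$. Because $m\ge2$, the span contains $(0,I)$, and hence
every $(0,v\otimes v)$. It is therefore the space of all pairs formed by a vector
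and a symmetric matrix. Choose $v_i$ whose pairs form a basis. For small $\rho$,
the pairs of $\rho^{-1}F_{v_i}(\exp_x\rho\xi)$ remain a basis, with uniformly
bounded coordinate functionals. The pair of $\rho^{-1}\varphi(\exp_x\rho\xi)$ is
$(\nabla\varphi(x),\rho\nabla^2\varphi(x))$, which is bounded. This proves (c).
\end{proof}

Part (c) is the step that fails on the circle, where distance functions are
locally affine. In the next theorem, $\wt{\mathbf P}$ may have jumps, and nothing
is assumed about its generator or its continuity in time.

\begin{theorem}[Rigidity of Generators]\label{thm:rigidity}
There are $C,\ell_0>0$, depending only on $E$ and $B$, with the following property.
Let $\mathbf P$ be $B$-regular, and let $\wt{\mathbf P}$ be a Markov semigroup with
$\Lip(\wt P_tf)\le\Lip(f)$ for all $t$ and $f$. Suppose that $0<\ell\le\ell_0$ and
\[
 D_t(\mathbf P,\wt{\mathbf P})\le\ell^3\qquad\text{for }0<t\le\ell^2 .
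\]
Then, for all $0<h\le\ell^6$ and $\varphi\in C^{5/2}(E)$,
\[
 \Bigl\|\frac{\wt P_h\varphi-\varphi}{h}-L\varphi\Bigr\|
 \le C\ell\,\|\varphi\|_{5/2}.
\]
\end{theorem}

\begin{proof}
Fix $h\le\ell^6$, and put $A=(\wt P_h-\Id)/h$ and $\D=A-L$. The operator $\D$
annihilates constants and is continuous from $C^2(E)$ to $C(E)$. Define
\[
 N\coloneqq\sup\bigl\{\rho^{4/3}\|\D\varphi\|:
 0<\rho\le\rho_0,\ [\varphi]_\rho\le1\bigr\}.
\]
This is finite, by \eqref{eq:Lscale} and because
$\|A\varphi\|\le h^{-1}\diam(E)\Lip(\varphi)$. We show that $N\le C\ell$. Let
\[
 N'\coloneqq\sup\,\rho^{4/3}\,\bigl|\D(F_{x,\rho,v}+\psi)(x)\bigr|,
\]
where the supremum runs over $x\in E$, $\rho\le\rho_0$, unit $v\in T_xE$, and all
$\psi$ with $[\psi]_\rho\le1$ that vanish on $B(x,6\rho)$.

\emph{Step 1: $N\le CN'$.}
Fix $x$, $\rho$, and $\varphi$ with $[\varphi]_\rho\le1$. By
Lemma~\ref{lem:jets},
\[
 \varphi=c_0+\sum_ic_iF_{v_i}+w,
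\]
where $[w]_\rho\le C$ and $w$ vanishes to second order at $x$. The sum contributes
at most $CN'\rho^{-4/3}$ to $|\D\varphi(x)|$. Integration along geodesics gives
$|\nabla^kw(y)|\le C\rho^{-2}d(x,y)^{3-k}$ for $0\le k\le3$.

Let $\zeta$ be smooth, equal to $1$ on $[0,6]$ and to $0$ on $[7,\infty)$. Put
$r_j=2^{-j}\rho$ and $\zeta_j=\zeta(d(x,\cdot)/r_j)$. Leibniz's rule gives
$[\zeta_jw]_{r_j}\le C4^{-j}$, so $\zeta_jw\to0$ in $C^2$. Hence
$w=\sum_{j\ge0}w_j$ in $C^2$, where
\[
 w_0=(1-\zeta_0)w,\qquad w_j=(\zeta_{j-1}-\zeta_j)w\quad(j\ge1).
\]
Each $w_j$ vanishes on $B(x,6r_j)$ and satisfies $[w_j]_{r_j}\le C4^{-j}$. Apply the
definition of $N'$ at scale $r_j$, once with $\psi$ a multiple of $w_j$ and once
with $\psi=0$, and subtract. This yields
\[
 |\D w(x)|\le CN'\sum_{j\ge0}4^{-j}r_j^{-4/3}\le CN'\rho^{-4/3},
\]
which proves the claim.

To estimate $N'$, fix $x,\rho,v,\psi$ as in its definition, and write
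$G_{v'}=F_{v'}+\psi$ for each unit $v'\in T_xE$. Then $[G_{v'}]_\rho\le C$. Also,
$G_{v'}$ is $1$-Lipschitz, since at every point one of $\nabla F_{v'}$ and
$\nabla\psi$ vanishes. Let $K\ge1$ be a constant to be chosen. The constants $C$
below do not depend on $K$.

\emph{Step 2: scales $\rho\ge(4K\ell)^3$.}
Put $\sigma=\ell\rho^{2/3}$ and $r=K\sigma$. Then
\begin{equation}\label{eq:scales}
 \ell^3\le\sigma\le\ell,\qquad r\le\rho/4,\qquad
 \frac{\ell^3}{\sigma^2}=\frac{\sigma}{\rho^2}=\ell\rho^{-4/3}.
\end{equation}
Let $y=\exp_x(-tv')$ with $0\le t\le\rho$. By Lemma~\ref{lem:jets}(a) and the
hypothesis on $\wt{\mathbf P}$,
\[
 \wt P_hG_{v'}(x)-\wt P_hG_{v'}(y)\le d(x,y)=G_{v'}(x)-G_{v'}(y).
\]
In other words,
\begin{equation}\label{eq:ray}
 AG_{v'}(x)\le AG_{v'}(y).
\end{equation}
Set $y_0=\exp_x(-rv)$. We claim that, for every $y\in E$,
\begin{equation}\label{eq:everywhere}
 \D G_v(x)\le\D G_v(y)+C\frac{r}{\rho^2}+CN\rho^{-4/3}\,\frac{d(y,y_0)}{r}.
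\end{equation}
If $d(y,y_0)>r/2$, this follows from $\|\D G_v\|\le CN\rho^{-4/3}$. Otherwise
$y=\exp_x(-tv')$ with $r/2\le t\le3r/2$, and
$|v-v'|\le2|rv-tv'|/r\le Cd(y,y_0)/r$. By \eqref{eq:ray} and \eqref{eq:Lscale},
\[
 \D G_{v'}(x)\le\D G_{v'}(y)+Cr\rho^{-2}.
\]
By Lemma~\ref{lem:jets}(b), $\|\D(G_v-G_{v'})\|\le CN\rho^{-4/3}|v-v'|$. Together
these prove \eqref{eq:everywhere}.

Since $h\le\sigma^2$, some multiple $\tau=nh$ lies in $[\sigma^2/2,\sigma^2]$. In
particular $\tau\le\ell^2$. We integrate \eqref{eq:everywhere} against the
occupation measure
\[
 \mu=\frac1n\sum_{k=0}^{n-1}\wt p_{kh}(y_0,\cdot).
\]
By \eqref{eq:move} and the discrepancy bound,
$\int d(y,y_0)\,\mu(\mathrm dy)\le C\sigma+\ell^3\le C\sigma$. Hence
$|\mu(LG_v)-LG_v(y_0)|\le C\sigma\rho^{-2}$. The sum defining $\mu(AG_v)$
telescopes to $\tau^{-1}(\wt P_\tau G_v-G_v)(y_0)$. This is within $\ell^3/\tau$ of
\[
 \frac{(P_\tau G_v-G_v)(y_0)}{\tau}=\frac1\tau\int_0^\tau P_sLG_v(y_0)\dd s,
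\]
which is within $C\sigma\rho^{-2}$ of $LG_v(y_0)$, by \eqref{eq:Lscale} and
\eqref{eq:move}. Thus $|\mu(\D G_v)|\le C\ell\rho^{-4/3}$ by \eqref{eq:scales}, and
\eqref{eq:everywhere} gives
\[
 \rho^{4/3}\,\D G_v(x)\le C(K\ell+N/K).
\]
For $y=\exp_x(tv')$, inequality \eqref{eq:ray} is reversed. Repeating the argument
with $y_0=\exp_x(rv)$ gives the same bound for $-\rho^{4/3}\D G_v(x)$.

\emph{Step 3: scales $\rho<(4K\ell)^3$.}
The function $H=G_v-F_{x,\rho_0,v}$ satisfies $\nabla H(x)=0$ and
$\|\nabla^2H\|\le C/\rho$. Hence $|H-H(x)|\le C\rho^{-1}\Phi_x$, and positivity of
$\wt P_h$ gives $|AH(x)|\le C\rho^{-1}A\Phi_x(x)$. The definition of $N$ at scale
$\rho_0$, together with \eqref{eq:Lscale}, bounds both $\|A\Phi_x\|$ and
$\|AF_{x,\rho_0,v}\|$ by $C(1+N)$. Since $\|LG_v\|\le C/\rho$, we obtain
\[
 \rho^{4/3}|\D G_v(x)|\le C\rho^{1/3}(1+N)\le CK\ell(1+N).
\]

\emph{Step 4: absorption.}
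The three steps give a constant $C_*\ge1$ with
\[
 N\le C_*\bigl(K\ell+N/K+K\ell N\bigr).
\]
Take $K=4C_*$ and $\ell_0=K^{-2}$. The terms containing $N$ on the right then sum
to at most $N/2$. Since $N<\infty$, we conclude that $N\le2C_*K\ell$.

Finally, let $\varphi\in C^{5/2}(E)$ and $\rho_j=2^{-j}\rho_0$. Using a fixed
partition of unity, mollify $\varphi$ in charts with an even kernel of width
proportional to $\rho_j$, and take successive differences. This gives
$\varphi=\sum_{j\ge0}\varphi_j$ in $C^2$, with
$\|\nabla^k\varphi_j\|\le C\rho_j^{5/2-k}\|\varphi\|_{5/2}$ for $k=1,2,3$. Hence
$[\varphi_j]_{\rho_j}\le C\rho_j^{3/2}\|\varphi\|_{5/2}$, and
\[
 \|\D\varphi\|\le CN\|\varphi\|_{5/2}\sum_{j\ge0}\rho_j^{1/6}
 \le C\ell\|\varphi\|_{5/2}.\qedhere
\]
\end{proof}

\begin{remark}[Comparison with the Trotter-Kato Theorem]
Convergence of Feller semigroups gives $L_n\varphi_n\to L\varphi$ for suitable
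$\varphi_n\to\varphi$. The approximations $\varphi_n$ depend on the model, so this
does not control a supremum over models. Theorem~\ref{thm:rigidity} lets one use
the same function $\varphi$ for all models at once.
\end{remark}

\section{The Sharp Modulus of Stability}\label{sec:sharp}

We now determine $\Omega_{\mathbf Q}$, up to constants, for the following
reference families. The perturbed family remains an arbitrary admissible IMSG.

\begin{definition}[Diffusive IMSG]
An IMSG is \emph{diffusive} if its members are generated by
\[
 L_\theta f=\Delta f+b_\theta\cdot\nabla f+\gamma(\nu f-f),
\]
where $\gamma\ge0$ and $\nu\in\Prob(E)$. The smooth vector fields $b_\theta$ are
required to be Borel in $\theta$, to be bounded in each $C^k$ uniformly in
$\theta$, and to satisfy, for some $\lambda>0$,
\begin{equation}\label{eq:BE}
 \Ric(v,v)-\langle\nabla_vb_\theta,v\rangle+\gamma\ge\lambda
 \qquad\text{for all $\theta$ and all unit vectors }v.
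\end{equation}
\end{definition}

The last term of $L_\theta$ restarts the process from $\nu$ at rate $\gamma$.
Brownian motion on a round sphere is an example with $\gamma=0$. On any $E$,
condition \eqref{eq:BE} holds once $\gamma$ is large. If $S^\theta_t$ is generated
by $\Delta+b_\theta\cdot\nabla$, conditioning on the last restart gives
\begin{equation}\label{eq:restart}
 P^\theta_tf=e^{-\gamma t}S^\theta_tf
 +\int_0^t\gamma e^{-\gamma s}\,\nu(S^\theta_sf)\dd s .
\end{equation}
The Bakry-\'Emery estimate
$\Lip(S_t^\theta f)\le e^{-(\lambda-\gamma)t}\Lip(f)$ \cite{bakry,wang} therefore
shows that a diffusive IMSG is admissible with rate $\lambda$. Its members are
$B$-regular for a common $B$.

We use two classical tools. Let $S_t$ be one of the $S^\theta_t$, or $e^{t\Delta}$.
For $0<t\le2$, $0\le a\le a'$, and a differential operator $Y$ of order $k$ with
smooth coefficients,
\begin{equation}\label{eq:smoothing}
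 \|S_tg\|_{a'}\le Ct^{-(a'-a)/2}\|g\|_a,\qquad
 \|S_tYg\|\le Ct^{-k/2}\|g\|,
\end{equation}
with $C$ independent of $\theta$, $t$ and $g$. These are the usual parabolic
smoothing estimates. The second follows by integration by parts from Gaussian
bounds on the derivatives of the fundamental solution; see \cite{friedman,lunardi}.
The other tool is the singular Gronwall inequality \cite[Section~7.1]{henry}. If a
bounded measurable $e\ge0$ satisfies
$e(t)\le\phi(t)+C\int_0^t(t-s)^{-1/2}e(s)\dd s$ on a bounded interval, with $\phi$
nondecreasing, then $e\le C'\phi$, where $C'$ depends only on $C$ and the interval.

From now on constants may depend on $E$ and $\mathbf Q$, but not on the gauge or on
$\wt{\mathbf Q}$. Every gauge is continuous, and $\omega(\ell^2)/\ell^3$ decreases
strictly from $\infty$ to $\omega(1)\le1$. Hence there is a unique
$\ell(\omega)\in(0,1]$ with
\[
 \omega\bigl(\ell(\omega)^2\bigr)=\ell(\omega)^3 .
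\]

\subsection{The Upper Bound}

Theorem~\ref{thm:rigidity} applies to $C^{5/2}$ functions, so we first record that
the reference evolution has this regularity.

\begin{lemma}[Classical Solutions]\label{lem:classical}
Let $\mathcal G:C^1(E)\to C(E)$ be Lipschitz and satisfy
$\|\mathcal G(g)\|_{3/4}\le C(1+\|g\|_{7/4})$. For smooth $f$, the problem
\[
 \partial_tu_t=\Delta u_t+\mathcal G(u_t),\qquad u_0=f,
\]
has a solution in $C([0,2];C^1)\cap C((0,2];C^2)\cap C^1((0,2];C^0)$. It satisfies
$\|u_t\|_{5/2}\le C(1+\|f\|_1)\,t^{-3/4}$, with $C$ independent of $f$.
\end{lemma}

\begin{proof}
By \eqref{eq:smoothing}, Picard iteration solves
$u_t=e^{t\Delta}f+\int_0^te^{(t-s)\Delta}\mathcal G(u_s)\dd s$ in
$C([0,2];C^1)$. Put $M=1+\|f\|_1$. Gronwall's inequality gives $\|u_t\|_1\le CM$.
Two more applications of \eqref{eq:smoothing} give
\begin{align*}
 \|u_t\|_{7/4}&\le CMt^{-3/8}+CM\int_0^t(t-s)^{-7/8}\dd s\le CMt^{-3/8},\\
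 \|u_t\|_{5/2}&\le CMt^{-3/4}+CM\int_0^t(t-s)^{-7/8}s^{-3/8}\dd s\le CMt^{-3/4}.
\end{align*}
By interpolation, $u$ is continuous into $C^2$ for $t>0$. The integral equation
then shows that its right derivative in $C^0$ is the continuous function
$\Delta u_t+\mathcal G(u_t)$.
\end{proof}

The lemma applies to
$\mathcal G(g)=\sup_\theta b_\theta\cdot\nabla g+\gamma(\nu g-g)$, that is, to
\begin{equation}\label{eq:HJB}
 \partial_tu_t=\sup_\theta L_\theta u_t,\qquad u_0=f .
\end{equation}

\begin{proposition}[Finite Time Stability]\label{prop:upper}
Let $\mathbf Q$ be diffusive.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For smooth $f$ and $t\le1$, the solution of \eqref{eq:HJB} is $u_t=\T_tf$.
\item If $\wt{\mathbf Q}$ is admissible and $\omega$-close to $\mathbf Q$, then
$\|\T_1f-\wt\T_1f\|\le C\ell(\omega)\Lip(f)$ for all Lipschitz $f$.
\end{enumerate}
\end{proposition}

\begin{proof}
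Let $\wt{\mathbf Q}$ be as in (b), and put $\ell=\ell(\omega)$. We may assume
$\ell\le\ell_0$, since $\|\T_1f-\wt\T_1f\|\le\diam(E)\Lip(f)$ in any case. Matched
models satisfy $D_t\le\ell^3$ for $t\le\ell^2$. Every model of either family has a
match, so Theorem~\ref{thm:rigidity} gives
\begin{equation}\label{eq:consistent}
 \bigl\|\wt U_h\varphi-\varphi-h\sup_\theta L_\theta\varphi\bigr\|
 \le C\ell h\|\varphi\|_{5/2}\qquad(0<h\le\ell^6).
\end{equation}
Let $f$ be smooth. After scaling and subtracting a constant, $\Lip(f)\le1$ and
$\|f\|_1\le C$. Fix $s,t\in(0,1]$ and a partition $s=t_0<\dots<t_n=s+t$ with
increments $h_i\le\ell^6$. By \eqref{eq:consistent}, Lemma~\ref{lem:classical}, and
uniform continuity of $\partial_tu$ on $[s,2]$,
\[
 \|\wt U_{h_i}u_{t_{i-1}}-u_{t_i}\|\le h_i\bigl(C\ell\,t_{i-1}^{-3/4}+o(1)\bigr),
\]
where $o(1)$ tends to zero with the mesh, uniformly in $i$ and in the partition.
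The operators $\wt U_h$ are nonexpansive, so these errors add up to
\[
 \|\wt U_{h_n}\cdots\wt U_{h_1}u_s-u_{s+t}\|\le C\ell+o(1),
\]
with $C$ independent of $s$. Taking the supremum over fine partitions gives
$\|\wt\T_tu_s-u_{s+t}\|\le C\ell$. Letting $s\downarrow0$ gives
$\|\wt\T_tf-u_t\|\le C\ell$.

For $\wt{\mathbf Q}=\mathbf Q$ every gauge is allowed, so $\ell$ can be taken
arbitrarily small. This proves (a), and hence (b) for smooth $f$. Smooth
$1$-Lipschitz functions are uniformly dense among all $1$-Lipschitz functions,
which completes the proof.
\end{proof}

\subsection{The Lower Bound}

The extremal perturbation is a drift whose amplitude and wavelength are both of
order $\ell$. It has bounded derivative, so contraction survives. A single model
averages it out after time $\ell^2$, having moved by $\ell^3$. Switching among its
phases produces a persistent drift of order $\ell$.

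Fix a chart with first coordinate $x_1$, and a nonzero smooth vector field $V$ with
compact support in that chart. For $\varepsilon,\ell\in(0,1]$ and
$j\in\{0,1,2\}$, set
\[
 \beta_j=\varepsilon\ell\cos\Bigl(\frac{x_1}{\ell}+\frac{2\pi j}{3}\Bigr)V,
 \qquad
 \wt L_{\theta,j}=L_\theta+\beta_j\cdot\nabla .
\]
Let $\wt{\mathbf Q}=\{\wt{\mathbf P}^{\theta,j}\}$ be the resulting family. Since
$\|\beta_j\|_1\le C\varepsilon$, there is $\varepsilon_0\in(0,1]$ such that
$\wt{\mathbf Q}$ is diffusive, with rate $\lambda/2$, for all
$\varepsilon\le\varepsilon_0$ and all $\ell$. We assume
$\varepsilon\le\varepsilon_0$.

\begin{lemma}[Oscillating Drifts Have Small Discrepancy]\label{lem:oscillate}
For all $\theta$, $j$ and $t\le1$,
\[
 D_t(\mathbf P^\theta,\wt{\mathbf P}^{\theta,j})
 \le C\varepsilon\ell\min\{t,\ell^2\}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:restart}, it suffices to bound the discrepancy $e(t)$ of the
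corresponding semigroups $S_t,\wt S_t$ without restarts. Let $f$ be smooth, with
$\Lip(f)\le1$ and $\|f\|_1\le C$. Put $g_s=V\cdot\nabla S_sf$. By
\eqref{eq:smoothing}, $\|g_s\|_k\le Cs^{-k/2}$ for $0\le k\le3$. Let $\xi$ denote
the cosine in $\beta_j$. Duhamel's formula reads
\begin{equation}\label{eq:duhamel}
 \wt S_tf-S_tf=\varepsilon\ell\int_0^tS_{t-s}(\xi g_s)\dd s
 +\int_0^t(\wt S_{t-s}-S_{t-s})(\varepsilon\ell\xi g_s)\dd s .
\end{equation}
In the chart, $\xi=\ell^3\partial_1^3\xi_*$, where
$\xi_*=-\sin(x_1/\ell+2\pi j/3)$. By Leibniz's rule,
\[
 \xi g_s=\ell^3\sum_{k=0}^3(-1)^k\binom3k\,
 \partial_1^{3-k}\bigl(\xi_*\,\partial_1^kg_s\bigr).
\]
All terms are supported in the support of $V$, so the derivatives may be viewed as
fixed differential operators on $E$. The second estimate in \eqref{eq:smoothing}
gives $\|S_{t-s}(\xi g_s)\|\le C\ell^3\min\{s,t-s\}^{-3/2}$. This norm is also at
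most $C$. The first term of \eqref{eq:duhamel} is therefore bounded by
\[
 C\varepsilon\ell\int_0^t\min\{1,\ell^3s^{-3/2}\}\dd s
 \le C\varepsilon\ell\min\{t,\ell^2\}.
\]
In the second term, $\Lip(\varepsilon\ell\xi g_s)\le Cs^{-1/2}$. Taking the supremum
over $f$ yields
\[
 e(t)\le C\varepsilon\ell\min\{t,\ell^2\}+C\int_0^te(t-s)\,s^{-1/2}\dd s,
\]
and Gronwall's inequality finishes the proof.
\end{proof}

\begin{proposition}[Switching Rectifies the Oscillation]\label{prop:lower}
There is $c_0>0$, independent of $\varepsilon$ and $\ell$, such that
$d_{H,1}(\Ks,\tKs)\ge c_0\varepsilon\ell$.
\end{proposition}

\begin{proof}
Among three equally spaced phases, one has cosine at least $1/2$ and one has cosine
at most $-1/2$. Hence, for every $g\in C^1(E)$,
\begin{equation}\label{eq:rectify}
 \max_j\beta_j\cdot\nabla g\ge\tfrac12\varepsilon\ell\,|V\cdot\nabla g| .
\end{equation}
We use the following comparison. Let $v$ have the regularity stated in
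Lemma~\ref{lem:classical}, with $v_0$ smooth, and suppose that
$\partial_tv\le\sup_{\theta,j}\wt L_{\theta,j}v$ on $(0,t_1]$, where $t_1\le1$. Then
$v_t\le\wt\T_tv_0$ on that interval. Indeed, $\wt u_t=\wt\T_tv_0$ solves the
corresponding equation, by Proposition~\ref{prop:upper}(a) applied to
$\wt{\mathbf Q}$. For $\eta>0$, a positive maximum of $v-\wt u-\eta t$ would give
$\eta\le\partial_t(v-\wt u)\le\sup_{\theta,j}\wt L_{\theta,j}(v-\wt u)\le0$.

By \eqref{eq:rectify}, the comparison applies to $v_t=\T_tg$ for smooth $g$. Density
and the semigroup property give $\T_t\le\wt\T_t$ on $C(E)$ for all $t$. Hence
$R\le\wt R$.

Fix a smooth $f$ with $\Lip(f)\le1$ and $V\cdot\nabla f\not\equiv0$, and let
$u_t=\T_tf$. Since $u$ is continuous into $C^1$, there are $t_1\in(0,1]$ and a
smooth $q\ge0$, $q\not\equiv0$, such that $|V\cdot\nabla u_t|\ge2q$ for $t\le t_1$.
Let $B_1=\sup_\theta\|b_\theta\|+\|V\|$. By Lemma~\ref{lem:classical}, we may solve
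\[
 \partial_tw=\Delta w-B_1|\nabla w|-\gamma w+q,\qquad w_0=0 .
\]
This can be read as a linear parabolic equation with bounded drift and source $q$.
The weak maximum principle gives $w\ge0$. The strong maximum principle
\cite[Chapter~3]{protter} gives $c_0\coloneqq\min_Ew_{t_1}>0$, because otherwise $w$
would vanish up to time $t_1$, forcing $q\equiv0$. None of $f,t_1,q,w$ depends on
$\varepsilon$ or $\ell$.

Since $w\ge0$, we have $\wt L_{\theta,j}w\ge\partial_tw-q$ for all $\theta$ and $j$.
Thus $v=u+\varepsilon\ell w$ satisfies, on $(0,t_1]$,
\[
 \sup_{\theta,j}\wt L_{\theta,j}v
 \ge\partial_tu+\varepsilon\ell q+\varepsilon\ell(\partial_tw-q)=\partial_tv .
\]
By comparison, $\wt\T_{t_1}f\ge\T_{t_1}f+c_0\varepsilon\ell$. Therefore
\[
 \wt R(f)=\wt R(\wt\T_{t_1}f)\ge R(\T_{t_1}f)+c_0\varepsilon\ell
 =R(f)+c_0\varepsilon\ell,
\]
and Proposition~\ref{prop:known}(b) applies.
\end{proof}

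\subsection{The Cube Root Law}

The two bounds match for every diffusive family and every gauge.

\begin{theorem}[Sharp Modulus of Stability]\label{thm:main}
Let $E$ be a closed connected Riemannian manifold of dimension at least two, and
let $\mathbf Q$ be a diffusive IMSG on $E$. There is $C\ge1$ such that, for every
gauge $\omega$,
\[
 C^{-1}\ell(\omega)\le\Omega_{\mathbf Q}(\omega)\le C\,\ell(\omega).
\]
\end{theorem}

\begin{proof}
The upper bound follows from Propositions~\ref{prop:upper}(b)
and~\ref{prop:known}(c). For the lower bound, put $\ell=\ell(\omega)$. The two
monotonicity properties of a gauge give $\omega(t)\ge\ell\min\{t,\ell^2\}$. Fix
$\varepsilon\le\varepsilon_0$ so small that $C\varepsilon\le1$ in
Lemma~\ref{lem:oscillate}. This choice does not depend on $\omega$. Then
$\wt{\mathbf Q}$ is admissible and $\omega$-close to $\mathbf Q$, and
Proposition~\ref{prop:lower} gives
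$\Omega_{\mathbf Q}(\omega)\ge c_0\varepsilon\ell$.
\end{proof}

\begin{corollary}[Power Gauges]\label{cor:power}
For $c\in(0,1]$, $\alpha\in[0,1]$ and $\omega(t)=ct^\alpha$,
\[
 C^{-1}c^{1/(3-2\alpha)}\le\Omega_{\mathbf Q}(\omega)\le C\,c^{1/(3-2\alpha)} .
\]
\end{corollary}

\begin{proof}
The equation $c\ell^{2\alpha}=\ell^3$ has the solution $\ell=c^{1/(3-2\alpha)}$.
\end{proof}

\begin{remark}[The Loss is Caused by Switching]
Let $\mathbf Q$ consist of Brownian motion on the round two-sphere, and let
$\omega\equiv\delta$. By \eqref{eq:alltimes}, the stationary law of each perturbed
model is within $O(\delta)$ of the uniform law. Three such models can nevertheless
have an invariant credal set at distance of order $\delta^{1/3}$ from it. No
admissible family, however large, exceeds this order.
\end{remark}

\section{Generic Vacuity on the Circle and on \texorpdfstring{$\ell^1$}{l1} Tori}
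\label{sec:generic}

We finally show that the geometric hypotheses of Theorem~\ref{thm:main} are
needed. Let $E=(\mathbb R/\mathbb Z)^m$, $m\ge1$, and let $d$ be the sum of the
coordinate distances. For $m=1$ this is the Riemannian circle.

Fix $\lambda>0$. Let $\mathscr S_\lambda$ be the set of $\lambda$-contractive
semigroups on $E$ for which
\[
 \eta_{\mathbf P}(t)\coloneqq
 \sup_{s\le t}\,\sup_{x\in E}W_1\bigl(\delta_x,p_s(x,\cdot)\bigr)
 \longrightarrow0\qquad(t\downarrow0).
\]
Their kernels are jointly continuous, so every pair in $\mathscr S_\lambda^2$ is an
admissible IMSG. Give $\mathscr S_\lambda$ the metric $\sup_{t\le1}D_t$. By
\eqref{eq:alltimes}, the kernels of a Cauchy sequence converge uniformly in
$(t,x)$. Contraction, the semigroup law and continuity at zero pass to the limit,
so $\mathscr S_\lambda$ is complete.

\begin{theorem}[Generic Pairs are Vacuous]\label{thm:generic}
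The pairs $(\mathbf P^0,\mathbf P^1)$ with $\Ks=\Prob(E)$ contain a dense
$G_\delta$ subset of $\mathscr S_\lambda^2$.
\end{theorem}

\begin{proof}
For Lipschitz $f$ and $\varepsilon>0$, let $\mathcal O(f,\varepsilon)$ be the set of
pairs such that $\min_EU_h^kf>\max_Ef-\varepsilon$ for some $h\in(0,1]$ and
$k\ge1$. If both models move by at most $\delta$, then $U_h^kf$ moves by at most
$k\delta\Lip(f)$. Hence $\mathcal O(f,\varepsilon)$ is open. On this set,
\[
 R(f)=R(\T_{kh}f)\ge\min_EU_h^kf>\max_Ef-\varepsilon .
\]
Intersect these sets over rational $\varepsilon$ and over a countable family of
Lipschitz functions that is dense in $C(E)$. On the intersection $R(f)=\max_Ef$ for
all $f\in C(E)$, which means that $\Ks=\Prob(E)$. By Baire's theorem, it remains to
show that each $\mathcal O(f,\varepsilon)$ is dense.

For $n\ge3$, let $Z_0\subseteq E$ be the grid of mesh $1/n$ through the origin, and
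let $Z_1$ be the grid formed by the centers of its cells. Let $\Pi_ig$ be the
multilinear interpolant of the values of $g$ on $Z_i$. Then $\Pi_i$ is a Markov
operator, $\Pi_i^2=\Pi_i$, and $\|\Pi_ig-g\|\le(m/n)\Lip(g)$. Each partial
derivative of $\Pi_ig$ is an average of difference quotients of $g$ along edges.
Because $d$ is the $\ell^1$ metric, it follows that $\Lip(\Pi_ig)\le\Lip(g)$.

Given $(\mathbf P^0,\mathbf P^1)$ and $\tau,M>0$, define bounded generators
\[
 A_i=M(\Pi_i-\Id)+\tau^{-1}(P^i_\tau\Pi_i-\Id)+\kappa(\Pi_*-\Id),
 \qquad\kappa=\lambda-\frac{1-e^{-\lambda\tau}}{\tau}\ge0,
\]
where $\Pi_*g$ is the constant $g(0)$. The operator $e^{tA_i}$ is the expectation
of a random product of the factors $\Pi_i$, $P^i_\tau\Pi_i$ and $\Pi_*$, which
arrive at Poisson rates $M$, $1/\tau$ and $\kappa$. These factors multiply
Lipschitz constants by at most $1$, $e^{-\lambda\tau}$ and $0$. By the choice of
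$\kappa$, the semigroup $(e^{tA_i})_{t\ge0}$ belongs to $\mathscr S_\lambda$.

If $\Pi_*$ does not occur, idempotence reduces the product to
$(P^i_\tau\Pi_i)^{N_t}$, possibly preceded by one $\Pi_i$. Here $N_t$ is Poisson with
mean $t/\tau$. Removing the at most $N_t+1$ interpolations one at a time gives, for
$t\le1$ and $\Lip(g)\le1$,
\[
 \|e^{tA_i}g-P^i_tg\|\le\kappa\diam(E)+\Bigl(1+\frac1\tau\Bigr)\frac mn
 +\mathbb E\,\eta_{\mathbf P^i}\bigl(|\tau N_t-t|\bigr).
\]
We have $\kappa\le\lambda^2\tau/2$ and $\mathbb E|\tau N_t-t|^2\le\tau$. Choosing
$\tau$ small and then $n$ large therefore makes the new pair as close to
$(\mathbf P^0,\mathbf P^1)$ as we wish, \emph{uniformly in $M$}. Take $n$ also so
large that $f(z)>\max_Ef-\varepsilon$ for some $z\in Z_0$.

Let $\mathcal Ug=\max\{\Pi_0g,\Pi_1g\}$. Let $J$ be the Markov kernel that agrees
with $\Pi_1$ on $Z_0\setminus\{z\}$ and with $\Pi_0$ elsewhere. After one step, the
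$J$-chain is a random walk on the finite connected graph that joins each cell center
to the corners of its cell, and it is absorbed at $z$. Thus $J^kf\to f(z)$
uniformly. Since $\mathcal U^kf\ge J^kf$, we can fix $k$ with
$\min_E\mathcal U^kf>\max_Ef-\varepsilon$.

Now let $M\to\infty$ with $h=M^{-1/2}$. In operator norm on $C(E)$, $e^{hA_i}$ is
within $2h(\tau^{-1}+\kappa)$ of
$e^{hM(\Pi_i-\Id)}=\Pi_i+e^{-hM}(\Id-\Pi_i)$, so it tends to $\Pi_i$. The envelope of
the new pair therefore satisfies $U_h^kf\to\mathcal U^kf$ uniformly. For large $M$,
the new pair lies in $\mathcal O(f,\varepsilon)$.
\end{proof}

\begin{example}[One Model and Two Norms]
On $(\mathbb R/\mathbb Z)^m$, let $\mathbf P$ be Brownian motion restarted from the
uniform law at rate $1$. By \eqref{eq:restart} and translation invariance, it is
$1$-contractive for both the Euclidean and the $\ell^1$ metric. Consider pairs of
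semigroups whose kernels are within $\delta$ of those of $\mathbf P$. If $m\ge2$ and
both are contractive for the Euclidean metric, Corollary~\ref{cor:power} puts their
invariant credal set within $C\delta^{1/3}$ of the uniform law. If $m=1$, or if
contraction is measured in the $\ell^1$ metric, Theorem~\ref{thm:generic} gives for
every $\delta>0$ a pair whose invariant credal set is all of $\Prob(E)$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

Wasserstein contraction affects the stability of an invariant credal set in two
ways. On any compact space it damps errors over long times. This yields the linear
bound of \cite{cccm}, which Proposition~\ref{prop:cantor} shows to be optimal in
that generality. On a Riemannian manifold of dimension at least two, contraction
also restricts what a model can do over short times. This second effect gives
stability at diffusive families under every gauge, with exact order
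$\ell(\omega)$. On the circle and on $\ell^1$ tori, by contrast, arbitrarily small
uniform errors can make the equilibrium vacuous.

Three questions are not settled here. Theorem~\ref{thm:rigidity} allows any smooth
diffusion coefficient, but our passage to the Nisio semigroup uses a second order
part common to all reference models. We do not know the sharp modulus when the
reference volatility is itself uncertain. Our upper bound matches individual
models, and we have not proved it under the weaker kernel set discrepancy that
\cite{cccm} also considers. Finally, it remains to identify exactly which gauges
give stability on the circle.

\end{document}
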